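\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Which weights make Arnoldi-type iterations for PageRank converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several PageRank solvers alternate weighted Arnoldi cycles with power or splitting steps, using weights proportional to the moduli of the residual entries. We determine which residual weights are safe. Let the weights be $\phi(|r_i|/\|r\|_1)$, where $\phi$ varies by a bounded factor on dyadic intervals. For every damping factor and restart length, some fixed smoother makes the method converge on all PageRank problems if and only if $\phi(t)$ is comparable to $1/t$, the reciprocal of the rule in use. Convergence is global for the least-squares form of the cycle and local for the singular-vector form. For any other such $\phi$ and any fixed smoother, both forms diverge exponentially from the uniform vector on some problem. For the least-squares form with $\phi(t)=t^q$, $-2\le q\le0$, we find the number of power steps needed per cycle to leading order. For $q>0$ and restart length $m\ge3$, no number suffices from all starting vectors, even for matrices of order $2m$. Without smoothing, both the Golub--Greif algorithm and its adaptively weighted variant can stall. Finally, at twice the number of matrix--vector products, a weight transported by the Markov chain makes the least-squares form converge from the uniform vector without smoothing, at a rate that for each fixed chain is uniform in the damping factor. All results are in exact arithmetic.
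\end{abstract}

\noindent\textbf{AMS Classification:} 65F15, 65F10, 60J22

\section{Introduction}

Let $P\in\R^{n\times n}$ be column stochastic, let $e$ denote a vector of ones, and put $v=e/n$. For a damping factor $\alpha\in(0,1)$, the Google matrix is
\[
G=\alpha P+(1-\alpha)ve^T ,
\]
and the PageRank vector is the probability vector $\pi$ with $G\pi=\pi$ \cite{Page}. The power method always converges to $\pi$, but its guaranteed rate $\alpha$ is poor when $\alpha$ is near $1$.

Two families of remedies have been developed. Gleich et al.\ \cite{Gleich} introduced an inner--outer splitting. Golub and Greif \cite{GG} introduced a restarted Arnoldi-type algorithm, which Wu and Wei \cite{WW2} compared with GMRES. Yin et al.\ \cite{Yin} ran this algorithm in an inner product weighted by the current residual, a device that Essai \cite{Essai} had proposed for GMRES. The result is the adaptive generalized Arnoldi (GArnoldi) method. Hybrid methods alternate the two families \cite{WW,Wen}. In particular, Meng, Dong and Feng \cite{MDF} combined GArnoldi with a multi-step splitting iteration called MIIO. They left open the best choice of weight, the convergence of Arnoldi-type algorithms, and the extension to general Markov chains.

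The estimates for the hybrids in \cite{Wen,MDF} concern one cycle. Their constants depend on the eigenvectors, the current iterate and the weights, so they do not show that the iterates converge. Stagnation has been reported in PageRank computations \cite{Gu}. For general matrices, G\"uttel and Pestana \cite{GP} found the benefit of weighting to be inconsistent, and Embree, Morgan and Nguyen \cite{EMN} gave a $2\times2$ system on which weighted GMRES(1) stagnates. It is also known that eigenvalues alone do not control GMRES \cite{GPS}. These results leave open the possibility that a stochastic matrix, together with enough splitting steps between cycles, rules out failure.

This paper shows that the answer depends on the weight. Among residual weights satisfying a doubling condition, the safe ones are exactly those comparable to $1/|r_i|$ (Theorem~\ref{t:main}). Neither the Euclidean weight nor the weight $|r_i|$ is safe. For the least-squares form of the cycle, the Euclidean weight can be rescued by a number of power steps logarithmic in $n$, whereas for restart length at least three the weight $|r_i|$ cannot be rescued at all (Theorem~\ref{t:amount}). The unsmoothed algorithms of \cite{GG} and \cite{Yin} can fail for every damping factor and restart length (Theorem~\ref{t:stall}). A different weight makes the least-squares form converge for every finite Markov chain, without smoothing (Theorem~\ref{t:transport}).

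Section 2 recalls the iterations. Section 3 gives the constructions and proves the four theorems. Section 4 evaluates the bounds for a web-sized problem, and Section 5 concludes.

\section{Preliminaries}

Iterates are normalized by $e^Tx=1$, and $r(x)=(G-I)x$ is the residual. On vectors of sum zero $G$ acts as $\alpha P$. Consequently
\begin{equation}\label{e:res}
(1-\alpha)\|x-\pi\|_1\le\|r(x)\|_1\le2\|x-\pi\|_1,\qquad \pi\ge(1-\alpha)v .
\end{equation}

\subsection{The MIIO iteration and other smoothers}

A sweep of MIIO \cite[Algorithm 4]{MDF} begins with $m_1\ge1$ power steps. It then freezes $f=(\alpha-\beta)Px+(1-\alpha)v$, where $0<\beta<\alpha$, and takes $j\ge1$ steps $x\leftarrow f+\beta Px$. With $b=\beta/\alpha$, the sweep maps $x$ to $s(G)x$, where
\[
s(\lambda)=\lambda^{m_1}\Big[(b\lambda)^j+(1-b)\lambda\sum_{i<j}(b\lambda)^i\Big].
\]
An exact inner solve corresponds to $j=\infty$. More generally, a \emph{smoother} is a series
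\[
s(\lambda)=\sum_{i\ge k}s_i\lambda^i,\qquad k\ge2,\quad s_k>0,\quad s_i\ge0,\quad s(1)=1 .
\]
Any fixed number of such sweeps is a smoother, as are $k\ge2$ power steps. Applying a smoother multiplies $\|r\|_1$ by at most $s(\alpha)\le\alpha^k$.

\subsection{The adaptive GArnoldi method}

Fix a restart length $m\ge2$, put $d=m-1$, and let $\mathcal P_d$ be the real polynomials of degree at most $d$. For a positive weight $W=\diag(w_i)$, write $\|x\|_W^2=\sum w_ix_i^2$. A \emph{cycle} starting at $x$, with residual $r$, returns $p(G)x/p(1)$, where $p\in\mathcal P_d$ minimizes
\begin{equation}\label{e:cycle}
\frac{\|p(G)r\|_W}{N(p)},\qquad
N(p)=\begin{cases}\|p(G)x\|_W&\text{(SVD form)},\\ |p(1)|&\text{(LS form)}.\end{cases}
\end{equation}
The singular-vector (SVD) form is the one used in \cite{GG,Yin,MDF}. The least-squares (LS) form is weighted GMRES($d$) for $(I-\alpha P)x=(1-\alpha)v$.

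Call $\phi:(0,1]\to(0,\infty)$ \emph{moderate} if $\phi(t)/\phi(t')$ is bounded for $\frac12\le t/t'\le2$. The associated weight is
\[
w_i=\phi(\rho_i),\qquad \rho_i=|r_i|/\|r\|_1 ,
\]
where we set $\rho_i=1/n$ if $r_i=0$. Thus $\sum\rho_i\le2$. The Euclidean weight is $\phi=1$, and the adaptive weight of \cite{Yin,Wen,MDF} is $\phi(t)=t$.

\medskip\noindent\textbf{Algorithm 1} (smoothed GArnoldi). Given $\phi$, a smoother $s$, an integer $L\ge1$ and $x^{(0)}$, obtain $x^{(l+1)}$ from $x^{(l)}$ by the following \emph{round}.
\begin{enumerate}
\item Perform $L$ cycles, each with the weight of its starting residual. Stop if a residual is zero.
\item Apply $s(G)$.
\end{enumerate}

\section{Convergence and the choice of weight}

\subsection{A family of PageRank problems}\label{s:family}

We first construct the problems and then analyze one cycle on them. The idea is to let a few states, called probes, carry nearly all of the weight. A cycle then moves the residual into the one direction that the probes hardly see. We arrange that this direction is an eigenvector of the whole round, with eigenvalue about $4$.

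Given a smoother $s$ and $\tau>0$, put
\begin{equation}\label{e:g}
D=k+d-1,\quad\sigma=(-1)^D,\quad\eta=s_k\tau^D,\quad
g(\lambda)=\lambda^{d-1}\big(\sigma(1-\lambda)+\eta/4\big).
\end{equation}
Note that $D\ge m$ and $g(1)=\eta/4$.

\begin{lemma}\label{l:roots}
\emph{(i)} For all small $\tau$, the equation $gs=\eta$ has $m$ distinct nonzero roots of modulus at most $2\tau$ that form a set closed under conjugation.

\emph{(ii)} Let $s=\lambda^k$ and fix $\tau<\alpha$. For large $k$ there is such a set of roots that converges to $\{\tau\exp(2\pi\mathrm{i}j/(m+1)):1\le j\le m\}$ as $k\to\infty$.
\end{lemma}

\begin{proof}
(i) With $\lambda=-\tau\xi$, the equation reads $\xi^D(1+O(\tau))=1$ on $|\xi|\le2$. By Rouch\'e's theorem it has exactly one root near each $D$th root of unity. The $D$th roots of unity have conjugation-closed subsets of every size up to $D$.

(ii) The equation is $(-\lambda)^D(1-\lambda+\sigma\eta/4)=\tau^D$. Let $\xi^D=1$ with $D$ large. By Rouch\'e's theorem,
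$\lambda=-\tau\xi(1-\lambda+\sigma\eta/4)^{-1/D}$
has a unique solution in $|\lambda|\le\alpha$, equal to $-\tau\xi+O(1/D)$. Conjugate $\xi$ give conjugate solutions. Choose the $\xi$ in conjugate pairs, adding $\xi=1$ if $m$ is odd.
\end{proof}

Let $V=\{y\in\R^{m+1}:e^Ty=0\}$. A \emph{model} for $s$ is a quadruple $(A,z,g,\eta)$ with the following properties.
\begin{itemize}
\item $A$ is a rational matrix of order $m+1$, with zero row and column sums and all entries greater than $-1/(m+1)$. The operator $B=\alpha A|_V$ is invertible.
\item $g\in\mathcal P_d$, $\ g(B)s(B)=\eta I$, and $0<\eta/5\le g(1)\le\eta/3$.
\item $z\in V$ is rational and cyclic for $B$, and neither $z$ nor $g(B)^{-1}z$ has a zero entry.
\end{itemize}
Since $A+ee^T/(m+1)$ is stochastic, $B$ has spectral radius at most $\alpha$.

Every smoother has a model. Take a real normal operator $B$ on $V$ whose eigenvalues are the roots in Lemma~\ref{l:roots}(i), extend it by $Be=0$, and choose $z$ generically. For small $\tau$ all requirements except rationality hold. They survive a small rational perturbation of $A$ and $z$ if we redefine $g$ by $g(B)=\eta s(B)^{-1}$.

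For $s=\lambda^k$ and fixed $\tau<\alpha$, we may instead take the circulant $B$ with the eigenvalues in Lemma~\ref{l:roots}(ii). Then $A$ converges to $(\tau/\alpha)(\Pi-ee^T/(m+1))$, where $\Pi$ is the cyclic shift, and $\sigma g$ converges to $\lambda^{d-1}(1-\lambda)$. One generic $z$ serves for all large $k$. We call this the \emph{convergent family} of models. It has $\eta=\tau^{k+d-1}$.

\paragraph{The small chain.}
Fix a model and put $\zeta=(B-I)^{-1}z$. The vectors $\zeta,z,Az,\dots,A^{d-1}z$ form a basis of $V$, because $\zeta$ is cyclic and the polynomials $1$ and $\lambda^j(\lambda-1)$, $0\le j<d$, form a basis of $\mathcal P_d$. Let $t=(1,2,\dots,4d)^T$ and $h=t^d$, with powers taken entrywise. For $0\le\delta\le1$, define $F:V\to\R^{4d}$ by
\begin{equation}\label{e:F}
F\zeta'=e,\qquad FA^jz=t^j\quad(1\le j<d),\qquad Fz=\delta h .
\end{equation}
Here $\zeta'\in V$ is rational and so close to $\zeta$ that $F\zeta\ge e/2$ for all these $\delta$. Write $F_0$ for $F$ at $\delta=0$. Its kernel is $\R z$. By polynomial interpolation, any $d$ entries determine a vector in its range.

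Choose a rational $\theta\in(0,\frac12)$ with $A_{ij}\ge-(1-2\theta)/(m+1)$. The chain has $m+1$ \emph{core} states followed by $4d$ \emph{probes}. Define
\[
Xy=\begin{pmatrix}y-\dfrac{\varepsilon\,e^TFy}{m+1}\,e\\[2mm] \varepsilon Fy\end{pmatrix},\qquad
\mu=\begin{pmatrix}\dfrac{1-\theta}{m+1}\,e+\varepsilon A^{-1}z\\[2mm] \dfrac{\theta}{4d}\,e\end{pmatrix},\qquad
\hat Px=(e^Tx)\mu+XAx_{\rm core},
\]
where $A^{-1}$ is the inverse on $V$. We have $e^TX=0$ and $e^T\mu=1$. For a small rational $\varepsilon>0$, independent of $\delta$, the matrix $\hat P$ is therefore column stochastic, with entries bounded away from zero. It is rational when $\delta$ is.

\paragraph{The large chain.}
Replace each state $j$ by a class of $n_j$ pages, with one size for all core classes and another for all probe classes. Let $E$ spread the $j$th entry of a vector evenly over class $j$. We need a matrix $P$ with $PE=E\hat P$, as in the lumping of Markov chains \cite{KS}. For arbitrary sizes, put $P_{ii'}=\hat P_{jj'}/n_j$ for $i$ in class $j$ and $i'$ in class $j'$.

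If $\hat P$ is rational with common denominator $M$, and the two sizes are $MR$ and $MR^2$ for an integer $R$, an unweighted graph also works. Give each page of class $j'$ exactly $b=MR\hat P_{jj'}<n_j$ links into class $j$. For $j\ne j'$, page $i$ links to pages $ib,\dots,ib+b-1$ modulo $n_j$. For $j=j'$, it links to $i+1,\dots,i+b$ modulo $n_j$. Since $n_j$ divides $n_{j'}b$, all pages of class $j$ receive equally many of these links. Every out-degree is $MR$, there are no loops or multiple links, and the link matrix satisfies $PE=E\hat P$.

Put $\hat v_j=n_j/n$ and $\hat G=\alpha\hat P+(1-\alpha)\hat ve^T$, with stationary vector $\hat\pi$. Then $v=E\hat v$, $\pi=E\hat\pi$, $GE=E\hat G$, and $E$ preserves the $1$-norm. A cycle on the range of $E$ is thus a cycle for $\hat G$ with the weights
\begin{equation}\label{e:what}
\hat w_j=n_j^{-2}\sum_{i\in\text{class }j}w_i .
\end{equation}
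From now on we work with $\hat G$. We have $\hat P\hat v=\mu$, and the definitions give
\begin{equation}\label{e:id}
r_0:=r(\hat v)=\alpha(\mu-\hat v),\qquad \hat Gr_0=\alpha^2\varepsilon Xz,\qquad \hat GX=XB .
\end{equation}
Let $\theta'$ be the mass of $\hat v$ on the probes. We always assume $|\theta'-\theta|\ge\theta/2$, which holds when the ratio of the class sizes is large in either direction. Every probe entry of $r_0$ equals $\alpha(\theta-\theta')/(4d)$. We decrease $\varepsilon$ so that the core entries of $r_0$, $Xz$ and $Xg(B)^{-1}z$ are bounded away from zero.

In Sections 3.1 and 3.2, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha,m,L$, the model and, where relevant, $\phi$. They do not depend on $\delta$, the class sizes or the round. They come from norms, entries and inverses of the finitely many objects above, so they are uniform over the convergent family for large $k$. Polynomials carry the Euclidean norm of their coefficients.

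Let $\omega$ be the $d$th largest probe weight in \eqref{e:what}. Call the weight \emph{dominated} if every core weight is at most $\delta^2\omega$.

\begin{lemma}\label{l:cycle}
Let $x$, $a$ and $g_*\in\mathcal P_d$ be as in one of the following cases:
\begin{enumerate}
\item[(i)] $x=\hat v$, $a=1$, $g_*=\lambda$;
\item[(ii)] $x=p_0(\hat G)\hat v$ with $p_0=\lambda+O(\delta)$, $p_0(1)=1$, $\deg p_0\le Ld$, and $a=1$, $g_*=1$;
\item[(iii)] $x=\hat\pi+aX(B-I)^{-1}y$ with $a>0$, where $y$ lies in a fixed small neighborhood of $z$ or of $g(B)^{-1}z$, and $g_*(B)y=z$.
\end{enumerate}
Suppose that the weight is dominated and $0<\delta\le c\,g_*(1)$. Then, in either form, every minimizer of \eqref{e:cycle} is a multiple of a polynomial $g_*+O(\delta)$. In case (iii) the constants are independent of $a$ and $y$.
\end{lemma}

\begin{proof}
In all cases $\|g_*\|$ is bounded above and below, and $\|p(\hat G)r\|\le Ca\|p\|$. By \eqref{e:id}, the probe part of $p(\hat G)r$ is $a\Lambda p+O(a\delta\|p\|)$, where $\Lambda p$ is, in the three cases respectively,
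\[
\frac{\alpha(\theta-\theta')}{4d}\,p(0)e+\alpha^2\varepsilon^2\sum_{j=2}^d\frac{p^{(j)}(0)}{j!}\alpha^{j-1}t^{j-1},
\qquad\alpha^2\varepsilon^2F_0p(B)z,\qquad\varepsilon F_0p(B)y .
\]
Each $\Lambda$ has kernel $\R g_*$ and the same range as $F_0$. Hence, for the set $J$ of the $d$ heaviest probes,
\begin{equation}\label{e:J}
\|(p(\hat G)r)_J\|\ge a\big(c\dist(p,\R g_*)-C\delta\|p\|\big).
\end{equation}
The $d$ equations $(p(\hat G)r)_J=0$ have a nonzero solution $p_J\in\mathcal P_d$. By \eqref{e:J} we may scale it so that $p_J=g_*+O(\delta)$, and then $p_J(1)\ge g_*(1)/2$. The vector $p_J(\hat G)r$ vanishes on $J$, is $O(a\delta)$ on the other probes, and is $O(a)$ on the core. Domination gives
\[
\|p_J(\hat G)r\|_{\hat w}\le Ca\delta\sqrt\omega .
\]

Let $p$ be a minimizer with $\|p\|=1$, and put $\Delta=\dist(p,\R g_*)$. Then $|p(1)|\le C(g_*(1)+\Delta)$. We claim that
\begin{equation}\label{e:N}
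N(p)/N(p_J)\le C\big(1+\Delta/g_*(1)\big).
\end{equation}
This is immediate for the LS form. For the SVD form, let $\Omega$ be the largest weight, which is attained at a probe. We have $N(p)\le C\sqrt\Omega\,(|p(1)|+a)$. Moreover, every probe entry of $p_J(\hat G)x$ is at least $c(g_*(1)+a)$. In cases (i) and (ii) this follows from $\hat G\hat v\ge\alpha\mu$. In case (iii) it follows from
\[
p_J(\hat G)x=p_J(1)\hat\pi+aX(\zeta+O(\delta)),\qquad \hat\pi\ge ce,\qquad F\zeta\ge e/2 .
\]
Thus $N(p_J)\ge c\sqrt\Omega\,(g_*(1)+a)$, which proves \eqref{e:N}.

Comparing $p$ with $p_J$ in \eqref{e:cycle} and using \eqref{e:J} gives
$c\Delta-C\delta\le C\delta(1+\Delta/g_*(1))$.
Since $\delta/g_*(1)$ is small, $\Delta=O(\delta)$.
\end{proof}

\subsection{The weights for which smoothed GArnoldi converges}

\begin{theorem}\label{t:main}
Fix $\alpha\in(0,1)$, $m\ge2$, $L\ge1$ and a moderate function $\phi$.
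\begin{enumerate}
\item[(a)] Suppose $0<c_1\le t\phi(t)\le c_2$ on $(0,1]$. Put $\Gamma=\sqrt{2c_2/c_1}$, and let $s$ be a smoother with $\Gamma^Ls(\alpha)<1$. For every $P$ and every $x^{(0)}$, the LS form of Algorithm 1 satisfies
\[
\|r(x^{(l)})\|_1\le\big(\Gamma^Ls(\alpha)\big)^l\|r(x^{(0)})\|_1 .
\]
The SVD form converges for every $P$ and every $x^{(0)}$ sufficiently close to $\pi$.
\item[(b)] Suppose no such $c_1,c_2$ exist. For every smoother there is a positive column-stochastic $P$ for which both forms, started at $v$, satisfy
\[
\|x^{(l)}-\pi\|_1\ge c_3\,2^l\quad\text{for all }l\text{ and some }c_3>0 .
\]
The same holds for some starting vectors arbitrarily close to $\pi$. If $\phi(t)=t^q$ with $q\ne-1$, one may instead take $P$ to be the link matrix of an unweighted directed graph without loops, multiple links or dangling nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let an LS cycle change $r$ to $r^+$. The polynomial $p=1$ is admissible, so the Cauchy--Schwarz inequality gives
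\begin{equation}\label{e:CS}
\|r^+\|_1^2\le\Big(\sum_iw_i^{-1}\Big)\|r^+\|_W^2\le\Big(\sum_iw_i^{-1}\Big)\Big(\sum_iw_ir_i^2\Big).
\end{equation}
The last two factors are at most $2/c_1$ and $c_2\|r\|_1^2$. Thus $\|r^+\|_1\le\Gamma\|r\|_1$, and the LS assertion follows.

For the SVD form, scale the minimizing vector $u$ so that $\|u\|_W=\|x\|_W$. The same argument gives $\|(G-I)u\|_1\le\Gamma\|r\|_1$. Put $\kappa=n\|r\|_1/(1-\alpha)^2$. As in \eqref{e:res}, we have entrywise
\[
|x-\pi|\le\kappa\pi,\qquad |u-(e^Tu)\pi|\le\Gamma\kappa\pi .
\]
Taking $W$-norms gives $|e^Tu|\ge1-(1+\Gamma)\kappa$. After normalization, a cycle therefore multiplies $\|r\|_1$ by at most $\Gamma/(1-(1+\Gamma)\kappa)$. Every round contracts if the initial residual is small enough.

(b) Take a model for $s$ and a rational $\delta$ with $0<\delta\le c\eta$.

\emph{Step 1: the weights.} Let $x$ be as in any case of Lemma~\ref{l:cycle}, and put $\hat\rho_j=|r_j|/\|r\|_1$. We claim that
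\begin{equation}\label{e:shape}
\hat\rho_j\ge c\ \text{ at every core state},\qquad \hat\rho_j\ge c\delta\ \text{ at $d$ or more probes}.
\end{equation}
In the three cases the residual is $r_0$, $\ p_0(0)r_0+\alpha^2\varepsilon X(z+O(\delta))$, and $aXy$. The first assertion follows from the choice of $\varepsilon$. By \eqref{e:F}, the probe part of $r/\|r\|_1$ lists the values at $1,\dots,4d$ of a polynomial in $\mathcal P_d$, one of whose coefficients has modulus at least $c\delta$. Any $d+1$ values determine the coefficients. So, with a smaller $c$, at most $d$ values have modulus below $c\delta$. This proves \eqref{e:shape}.

Put $\psi(t)=t\phi(t)$. At the states in \eqref{e:shape}, $\hat w_j=\phi(\hat\rho_j/n_j)/n_j$. Since $\phi$ is moderate, this is within a factor of $\psi(1/n_j)$ that may depend on $\delta$ but not on $n_j$. Also by moderateness, the hypothesis implies that $\psi(1/R)$ tends to $0$ or to $\infty$ along some sequence of integers $R\to\infty$. In the first case give the core classes size $R$ and the probe classes size $1$. In the second case do the opposite. For a suitable large $R$, the weight of every residual satisfying \eqref{e:shape} is dominated.

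For $\phi(t)=t^q$ we have $\hat w_j=\hat\rho_j^{\,q}n_j^{-1-q}$ at these states, so only the ratio $R$ of the class sizes matters. Make the core classes the larger ones if $q>-1$, and the smaller ones if $q<-1$. Domination then holds as soon as
\begin{equation}\label{e:R}
R^{|q+1|}\ge C\delta^{-2-\max(q,0)} .
\end{equation}
In particular, the unweighted graph of Section~\ref{s:family} can be used.

\emph{Step 2: the first round.} Apply Lemma~\ref{l:cycle}(i) once and Lemma~\ref{l:cycle}(ii) $L-1$ times. The result is $p_0(\hat G)\hat v$ with $p_0=\lambda+O(\delta)$. Since $s(0)=0$ and $B$ is invertible, \eqref{e:id} shows that the residual after smoothing is
\begin{equation}\label{e:form}
a_1Xs(B)(z+O(\delta))=a_1\eta\,Xg(B)^{-1}(z+O(\delta)),\qquad a_1=\alpha^2\varepsilon .
\end{equation}
A residual determines its iterate. Hence $x^{(1)}$ is in case (iii), with $a=a_1\eta$ and $y=g(B)^{-1}(z+O(\delta))$.

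\emph{Step 3: later rounds.} In case (iii), a cycle changes the residual $aXy$ to
\[
\frac{a}{g_*(1)+O(\delta)}\,X(z+O(\delta)).
\]
These error constants do not depend on $a$ or $y$, so they do not accumulate. Suppose that round $l$ ends with a residual of the form \eqref{e:form}, with $a_l$ in place of $a_1$. The next cycle has $g_*=g+O(\delta)$, so $g_*(1)\ge\eta/6$ and the lemma applies. The remaining $L-1$ cycles have $g_*=1+O(\delta)$. After smoothing, the residual again has the form \eqref{e:form}, with
\[
a_{l+1}=\frac{\eta\,(1+O(\delta))}{g(1)+O(\delta)}\,a_l\ge2a_l ,
\]
because $g(1)\le\eta/3$ and $\delta\le c\eta$. By \eqref{e:res}, the error grows at least like $2^l$. Finally, the same argument applies to the starting vector $\hat\pi+aX\zeta$ for any $a>0$, which is case (iii) with $y=z$.
\end{proof}

\begin{remark}
Inequality \eqref{e:CS} is the usual majorization behind iteratively reweighted least squares; see \cite{DDFG}. The main content of Theorem~\ref{t:main} is the converse.

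Its proof uses the weights only through domination. For $q>-1$, any cycle may therefore use $W=I$, or the weight of any earlier residual. This includes the convention of \cite{MDF}, where the first cycle is Euclidean and later cycles inherit their weight from the preceding cycle. Likewise, with class sizes $R$ and $1$, \eqref{e:what} shows that every diagonal weight of condition number at most $\delta^2R$ is dominated. So no rule whose diagonal weights have condition number $o(n)$ can be safe with a fixed smoother.
\end{remark}

\subsection{How much smoothing is needed}

We now let the smoother depend on $n$. This separates the Euclidean weight, $q=0$, from the adaptive weight, $q=1$.

\begin{theorem}\label{t:amount}
Fix $\alpha\in(0,1)$ and $m\ge2$, and consider the LS form of Algorithm 1 with $L=1$ and $\phi(t)=t^q$.
\begin{enumerate}
\item[(a)] Let $-2\le q\le0$ and $s=\lambda^k$. If $2n^{|q+1|/2}\alpha^k<1$, the method converges for every $P$ of order at most $n$ and every starting vector.
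\item[(b)] Let $-2\le q\le0$, $q\ne-1$, and $0<\gamma<1$. For all large $n$ and all
\[
2\le k\le(1-\gamma)\,\frac{|q+1|}{2}\,\frac{\log n}{\log(1/\alpha)},
\]
there is a column-stochastic $P$ of order at most $n$ on which the method with $s=\lambda^k$ diverges from $v$.
\item[(c)] Let $q>0$ and $m\ge3$. For every smoother there is a positive doubly stochastic $P$ of order $2m$, and a line through $\pi$ on which every round multiplies the error by exactly $4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $0\le u\le2$ we have $\sum\rho_i^u\le2^un^{\max(1-u,0)}$. Use this in \eqref{e:CS} with $u=-q$ and $u=2+q$. It gives $\|r^+\|_1\le2n^{|q+1|/2}\|r\|_1$.

(b) Use the convergent family with $\tau=\alpha^{1/(1-\gamma/2)}$, take $\delta$ of the order of $\eta$, and use class sizes $1$ and $R$. By \eqref{e:R}, the proof of Theorem~\ref{t:main}(b) gives divergence on a matrix of order at most
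\[
C\tau^{-2k/|q+1|}\le Cn^{(1-\gamma)/(1-\gamma/2)}=o(n).
\]
The finitely many small $k$ are covered by Theorem~\ref{t:main}(b) itself.

(c) Let $g,\eta,\sigma$ be as in \eqref{e:g}, with $\tau\to0$. Let $B$ be a real operator on an $m$-dimensional space whose eigenvalues are the roots in Lemma~\ref{l:roots}(i), and let $y$ be a cyclic vector. Then $g(B)s(B)=\eta I$. In the basis $b_j=(B/\tau)^jy$, $0\le j\le d$, the operator $B/\tau$ is a companion matrix with bounded entries. Define a functional $\ell$ and a vector $z$ by
\[
\ell(p(B)y)=\tau^dp(1)\quad(p\in\mathcal P_d),\qquad
z=\sigma\tau^{1-d}g(B)y=(1+\sigma\eta/4)b_{d-1}-\tau b_d .
\]
Thus $\ell(b_j)=\tau^{d-j}$, $\ell(y)=\tau^d$ and $\ell(z)=\sigma\tau\eta/4$.

For a scalar $u$, put $\kappa=\tau^d-u|u|^{2/q}$ and consider the following vectors in $\R^m$:
\[
y'=(|u|^{2/q},1,\dots,1),\quad z'=(1,u(1+\kappa),-u,0,\dots,0),\quad \ell'=(u,1+\kappa,-1,0,\dots,0).
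\]
They satisfy
\begin{equation}\label{e:opt}
|y_i'|^qz_i'=u\,\ell_i'\quad(1\le i\le m),\qquad \ell'\cdot y'=\tau^d,\qquad \ell'\cdot z'=u\big(2+(1+\kappa)^2\big).
\end{equation}
By the intermediate value theorem, some $u$ with $0<|u|\le\tau\eta/8$ gives $\ell'\cdot z'=\ell(z)$.

As $\tau\to0$, each of the triples $(y,z,\ell)$ and $(y',z',\ell')$ converges in coordinates to two independent vectors and a nonzero functional that annihilates them. This uses $d\ge2$. Complete each pair of vectors to a basis, convergent as $\tau\to0$, by vectors on which the functional takes the values $1,0,\dots,0$. The map $T$ between these bases is bounded, has bounded inverse, and carries the first triple to the second. Hence $B'=TBT^{-1}=O(\tau)$. For small $\tau$,
\[
P=\frac{ee^T}{2m}+\frac1{2\alpha}\begin{pmatrix}B'&-B'\\-B'&B'\end{pmatrix}
\]
is positive and doubly stochastic. We have $\pi=v$, and $G$ acts as $B'$ on vectors of the form $(x,-x)$.

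Consider the line of iterates whose residual is a multiple of $(y',-y')$. Away from $\pi$, the weight on each half is proportional to $|y'|^q$. By \eqref{e:opt}, $z'$ is orthogonal in this weight to $p(B')y'$ whenever $p\in\mathcal P_d$ and $p(1)=0$. Since $z'$ is a multiple of $g(B')y'$, these are the normal equations for the minimizer $g/g(1)$. It is unique because $y'$ is cyclic. The round therefore acts as $s(B')g(B')/g(1)=4I$.
\end{proof}

\subsection{The Arnoldi-type algorithms without smoothing}

The algorithm of Golub and Greif \cite{GG} repeats the SVD cycle with $W=I$. The adaptive algorithm \cite{Yin}, as stated in \cite[Algorithm 3]{MDF}, uses $W=I$ in the first cycle and $\phi(t)=t$ afterwards.

\begin{theorem}\label{t:stall}
Fix $\alpha\in(0,1)$, $m\ge2$ and either form of the cycle, and start at $v$.
\begin{enumerate}
\item[(a)] On some unweighted directed graph, the iterates with $W=I$ converge to a positive probability vector different from $\pi$.
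\item[(b)] For some positive column-stochastic $P$, every iterate of the adaptive algorithm after the initial one equals $Gv$, and $Gv\ne\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the chain of Section~\ref{s:family} for any model, with core classes $1/\nu$ times as large as probe classes. Up to a common factor, $W=I$ gives core weights $\nu$ and probe weights $1$. Put $Q(p)=\|p(\hat G)r\|_{\hat w}^2$, and let $(x,g_*)$ be $(\hat v,\lambda)$ or $(\hat G\hat v,1)$.

When $\delta=0$, the core weights vanish and the probe weights are positive, $Q$ has kernel $\R g_*$, and $N(g_*)>0$. The smallest eigenvalue of the definite pencil $(Q,Q+N^2)$ is then zero and simple. For nearby data, the minimizer of \eqref{e:cycle} with $p(1)=1$ is therefore unique and depends smoothly on the data. It is also the only stationary point of $Q/N^2$, up to scaling, at which the value is near zero.

(a) Take $\delta=0$. For $x$ near $\hat G\hat v$, write the minimizer as $1+f_x$, where $f_x(1)=0$. The next iterate is $x^+=x+f_x(\hat G)x$. Taylor's formula gives
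\[
f_{x^+}=T_xf_x+O(\|f_x\|^2),\qquad
T_x\varphi=\varphi+\frac{\mathrm d}{\mathrm du}f_{x+u\varphi(\hat G)x}\Big|_{u=0},
\]
where $T_x$ acts on the $\varphi\in\mathcal P_d$ with $\varphi(1)=0$.

At $\nu=0$ and $x=\hat G\hat v$ we have $f_x=0$ and $T_x=0$. Indeed, the minimizer $p$ at $x+u\varphi(\hat G)x$ makes the probe residual vanish, so $p(B)(I+u\varphi(B))z\in\R z$. Since $z$ is cyclic and $p(1)=1$, this forces $p=1-u\varphi+O(u^2)$.

By continuity, $\|f_{x^+}\|\le\frac12\|f_x\|$ in a fixed neighborhood of this point for all small $\nu$. The first iterate is $\hat G\hat v+o(1)$ as $\nu\to0$, and $f$ is $o(1)$ there. The later steps decrease geometrically and have total length $o(1)$. So the iterates stay in the neighborhood and converge to $\hat G\hat v+o(1)$. This limit is positive, and its residual $\alpha^2\varepsilon Xz+o(1)$ is nonzero. Take $\nu=1/R$ and the unweighted graph of Section~\ref{s:family}.

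(b) In \eqref{e:F}, now let $t$ consist of $1,\dots,d$, each repeated four times. Treat $h\in\R^{4d}$ as a bounded parameter with nonzero entries, and put $\nu=\delta^2$. The kernel of $F_0$ is still $\R z$, and its range is the space of vectors constant on each group of four.

The first cycle has probe weights $1$ and core weights $\delta^2$. At $\hat G\hat v$, the adaptive weights are proportional to $|h_i|$ on the probes and $\delta^3|(Xz)_j|/\varepsilon$ on the core. We want $g_*=\lambda$ to be stationary in the first cycle, and $g_*=1$ to be stationary at $\hat G\hat v$. Writing quadratic forms as bilinear forms, each requirement consists of the $d$ equations
\[
Q(g_*,\varphi)=Q(g_*,g_*)\,\frac{N^2(g_*,\varphi)}{N^2(g_*,g_*)}\qquad(\varphi\in\mathcal P_d,\ \varphi(1)=0).
\]
In both cycles $g_*(\hat G)r=\alpha^2\varepsilon Xz$, whose probe part is $\alpha^2\varepsilon^2\delta h$. The right side is thus $O(\delta^2)$. The left side is $\alpha^2\varepsilon^2\delta\sum_i\hat w_ih_i(\Lambda\varphi)_i+O(\delta^2)$, summed over the probes, with $\Lambda$ as in the proof of Lemma~\ref{l:cycle}. At $\delta=0$, the vectors $\Lambda\varphi$ fill the range of $F_0$.

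After division by $\delta$, the $2d$ equations are smooth in $(h,\delta)$. At $\delta=0$ they are equivalent, by an invertible linear change, to
\[
\sum h_i=0,\qquad\sum|h_i|h_i=0\qquad\text{on each group of four}.
\]
The choice $(1,-1,2,-2)$ on each group solves these equations, and the gradients $(1,1,1,1)$ and $(2,2,4,4)$ are independent. The implicit function theorem gives a solution $h$ for every small $\delta$. Choose $\delta$ so that $\delta^{-2}$ is an integer. The stationary values are $O(\delta^2)$, so both stationary points are the minimizers. The first cycle returns $\hat G\hat v$, and every later cycle returns it again. Its residual $\alpha^2\varepsilon Xz$ is nonzero.
\end{proof}

\subsection{A transported weight for general Markov chains}

Theorem~\ref{t:main}(a) relies on the smoother to make progress. A weight that moves with the chain needs no smoother, and it also allows $\alpha=1$, where $G=P$.

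\medskip\noindent\textbf{Algorithm 2} (GArnoldi with a transported weight). Choose $0<\gamma<1$ and set $P_\gamma=\gamma I+(1-\gamma)P$, $x^{(0)}=v$ and $u^{(0)}=(v+Pv)/2$. For $l=1,2,\dots$:
\begin{enumerate}
\item Advance the sequence $u^{(j+1)}=P_\gamma u^{(j)}$ by $d$ steps.
\item Obtain $x^{(l)}$ from $x^{(l-1)}$ by one LS cycle with $W=\diag(u^{(ld)})^{-1}$.
\end{enumerate}
Each pass uses $2d$ products with $P$, and the weights do not depend on $\alpha$.

\begin{theorem}\label{t:transport}
For every column-stochastic $P$ there is $\vartheta<1$, depending only on $P$ and $\gamma$, such that for all $\alpha\in(0,1]$ and $m\ge2$,
\[
\|r(x^{(l)})\|_1\le2\big(\vartheta\,\alpha^{1-\gamma}\big)^{ld}.
\]
The iterates converge to a stationary vector of $G$. If $P$ is irreducible and reversible, then also
\[
\limsup_{l\to\infty}\|r(x^{(l)})\|_1^{1/l}\le1/T_d(1/\alpha),
\]
where $T_d$ is the Chebyshev polynomial of degree $d$.
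\end{theorem}

\begin{proof}
The range $\mathcal R$ of $I-P$ is invariant under $P$, and $G=\alpha P$ on it. It contains $r(v)=\alpha(P-I)v$, hence all residuals and all differences $x^{(l)}-v$. Write $\|r\|_{1/u}^2=\sum r_i^2/u_i$. We first show that, for all $j$,
\begin{equation}\label{e:chi}
\|P_\gamma r\|_{1/u^{(j+1)}}\le\vartheta\|r\|_{1/u^{(j)}}\qquad(r\in\mathcal R).
\end{equation}
Constants now depend only on $P$ and $\gamma$. Put $u=u^{(j)}$ and $u'=P_\gamma u$, and define $f=r/u$ and $f'=(P_\gamma r)/u'$ entrywise. Expanding the square gives
\[
\mathcal E:=\|r\|_{1/u}^2-\|P_\gamma r\|_{1/u'}^2=\sum_{i,k}(P_\gamma)_{ik}u_k(f_k-f_i')^2 .
\]
Since $u^{(0)}\ge e/(2n)$, we have $Pu^{(0)}\le2nu^{(0)}$. Multiplying by $P_\gamma^j$ gives $Pu\le2nu$. Therefore $u_k\le Cu_i$ whenever $P_{ik}>0$. For such a link, the terms $(i,k)$ and $(i,i)$ of $\mathcal E$ give
\begin{equation}\label{e:path}
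u_k(f_k-f_i)^2\le C\mathcal E .
\end{equation}
Summing along a path extends \eqref{e:path} to every $i$ reachable from $k$.

Let $i$ lie in a closed communicating class, and let $h_k$ be the probability of absorption in that class from $k$. Then $h^TP=h^T$, so $h^Tr=0$ and $h^Tu=h^Tu^{(0)}\ge1/(2n)$. It follows that
\[
f_i\,h^Tu=\sum_kh_ku_k(f_i-f_k).
\]
Only states that can reach $i$ contribute, and $u_k\le1$. Thus \eqref{e:path} yields $f_i^2\le C\mathcal E$. Every state reaches some closed class, so another use of \eqref{e:path} gives $\|r\|_{1/u}^2\le C\mathcal E$. This proves \eqref{e:chi}.

In each cycle, compare the minimizer with
\[
p(\lambda)=\Big(\frac{\alpha\gamma+(1-\gamma)\lambda}{\alpha\gamma+1-\gamma}\Big)^d .
\]
On $\mathcal R$ we have $p(G)=\bar\alpha^dP_\gamma^d$, where $\bar\alpha=\alpha/(\alpha\gamma+1-\gamma)\le\alpha^{1-\gamma}$ by the arithmetic--geometric mean inequality. Each $u^{(j)}$ is a probability vector, and $|r(v)|\le2u^{(0)}$. Hence
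\[
\|r(x^{(l)})\|_1\le\|r(x^{(l)})\|_{1/u^{(ld)}}\le(\vartheta\bar\alpha)^{ld}\|r(v)\|_{1/u^{(0)}}\le2(\vartheta\bar\alpha)^{ld}.
\]
The operator $I-\alpha P$ is invertible on $\mathcal R$, also for $\alpha=1$, because the eigenvalue $1$ of a stochastic matrix is semisimple. So the iterates converge.

If $P$ is irreducible and reversible, $u^{(j)}$ converges to a positive vector $u^\infty$. In the norm $\|\cdot\|_{1/u^\infty}$, the matrix $P$ is self-adjoint with spectrum in $[-1,1]$. Comparison with $T_d(\lambda/\alpha)/T_d(1/\alpha)$ shows that cycle $l$ multiplies this norm of the residual by at most $(1+o(1))/T_d(1/\alpha)$.
\end{proof}

\begin{remark}
The identity for $\mathcal E$ is the classical $\chi^2$ contraction of a Markov chain; see \cite{Fill}. The first bound also holds for the lazy power iteration used as a comparison. The point is that this weight lets the Arnoldi cycle inherit it. On irreducible reversible chains the cycle also attains the Chebyshev bound, with $T_d(1/\alpha)\ge1+d^2(1-\alpha)$, without being given the symmetrizing weight.

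No weight can guarantee a factor below $\alpha^d$ per cycle on all graphs. Let a directed path of $K+1$ pages feed a directed cycle of $K+1$ pages. The vectors $P^jr(v)$, $0\le j\le K$, have disjoint supports and equal $1$-norms. Hence $\|p(G)r(v)\|_1\ge\alpha^{\deg p}\|r(v)\|_1$ whenever $p(1)=1$ and $\deg p\le K$.
\end{remark}

\section{Numerical illustration}

We report no experiments. Table~\ref{tab} evaluates the bounds for the order $n=916{,}428$ of the largest test matrix in \cite{MDF}, with the damping factors and the restart length $m=8$ used there. These are worst-case guarantees over all matrices of that order. They do not conflict with the convergence observed in \cite{MDF} on particular web graphs.

\begin{table}[ht]
\centering
\caption{Power steps per LS cycle that guarantee convergence from every starting vector}\label{tab}
\begin{tabular}{llcccc}
\toprule
Weight&Source&$\alpha=0.99$&$0.993$&$0.995$&$0.998$\\
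\midrule
$|r_i|$&Theorem \ref{t:amount}(c)&\multicolumn{4}{c}{no number suffices}\\
$1$&Theorem \ref{t:amount}(a)&752&1076&1508&3775\\
$|r_i|^{-1/2}$&Theorem \ref{t:amount}(a)&411&588&823&2061\\
$|r_i|^{-1}$&Theorem \ref{t:main}(a)&35&50&70&174\\
Algorithm 2 (from $v$)&Theorem \ref{t:transport}&0&0&0&0\\
\bottomrule
\end{tabular}
\end{table}

The first row refers to Theorem~\ref{t:amount}(c), whose counterexamples already have order $16$. The fourth row is independent of $n$. Its entries come entirely from our convention for zero residual entries. If none occur, \eqref{e:CS} holds with $\Gamma=1$, and every smoother suffices.

\section{Conclusions}

Among moderate residual weights, only those comparable to $1/|r_i|$ make smoothed GArnoldi converge on all PageRank problems with a fixed smoother. The Euclidean and adaptive weights in current use can fail both with and without smoothing. A weight transported by the chain gives a convergent least-squares method for every finite Markov chain.

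The divergence results concern a smoother that is the same in every round. They do not cover the residual-ratio switch that the implementation in \cite{MDF} uses to vary the number of sweeps, nor thick restarting. The examples in Theorems~\ref{t:amount}(c) and~\ref{t:stall}(b) are exactly tuned, and we do not claim that they persist under perturbation. Global convergence of the SVD form with weights $1/|r_i|$, the effect of rounding, and the practical speed of the safe weights remain to be studied.

\end{document}
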